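\documentclass[onecolumn,amsmath,amssymb]{revtex4}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{How Much Can Correlated Inputs Slow a Spiking Neuron?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how far positive input correlations can push the firing rate $\nu_{out}$ of a leaky integrate-and-fire (LIF) neuron below its white noise value $\nu_0$. The input is Gaussian, with a white part of variance $\sigma_w^2$ and an exponentially correlated part of arbitrary magnitude and time scale. Without refractoriness $\nu_{out}\ge\nu_0/2$, and the constant is optimal even for subthreshold drive. In the same model, to first order in their magnitude, positive correlations raise the rate at every drive and time scale if and only if $\sigma_w^2\tau\ge\Delta^2/6$. Here $\tau$ is the membrane time constant and $\Delta$ the distance from reset to threshold. With a refractory time $0<\tau_{ref}<\tau$, the infimum of $\nu_{out}/\nu_0$ at a fixed normalized distance to threshold is of exact order $\sqrt{\tau_{ref}/\tau}$.
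\end{abstract}

\maketitle

Synchrony among the afferents of a neuron enlarges the fluctuations of its input, and is usually expected to make it fire faster \cite{Sal00}. Moreno, de la Rocha, Renart and Parga \cite{Mor02} quantified this for a LIF neuron whose input has exponential correlations of magnitude $\alpha$ and time scale $\tau_c$. From expansions at small and large $\tau_c$ and from simulations, they concluded that the response to positive correlations grows with $\alpha$ and falls with $\tau_c$. They also found that it rises to a plateau when both parameters grow in proportion.

Exceptions to these rules are known. Moreno-Bote, Renart and Parga \cite{Mor08} found a very small decrease of the rate for slow correlations and suprathreshold drive, and only increases for subthreshold drive. In the slow limit the sign has been traced to the curvature of the transfer function \cite{Iba25}. Threshold noise can also delay firing \cite{Bra15}. Other work gives perturbation theory at arbitrary time scales \cite{Vor17,Wal21} and an integral equation for the rate under purely colored noise \cite{Vre19}. To our knowledge, none of it bounds the size of the exceptions or gives a noise level that excludes them.

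In this letter we address both points. We prove that: 1) without refractoriness, an independent symmetric fluctuation added to the input can remove at most half of the expected spikes, so the rules in $\alpha$ and $\tau_c$ hold up to a factor of two; 2) the loss of one half is approached within the input model of \cite{Mor02}, below threshold as well as above it; 3) without refractoriness and to first order in $\alpha$, the rules hold for all mean currents exactly when the white noise reaches an explicit critical value; and 4) with a refractory time $0<\tau_{ref}<\tau$, the fraction one half is replaced by one of order $\sqrt{\tau_{ref}/\tau}$, with constants depending only on the normalized distance to threshold.

\vspace{0.4cm}
\noindent
{\bf The neuron and its input.}
The membrane potential starts at $H$ and obeys
\begin{equation}
\dot V=-V/\tau+I(t).
\end{equation}
On reaching $\Theta=H+\Delta>H$ the neuron fires. The potential is then held at $H$ for a time $\tau_{ref}\ge0$ and released. As in \cite{Mor02}, $I$ is a stationary Gaussian current with mean $\mu$ and correlation
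\begin{equation}
C(t,t')=\sigma_w^2\Big[\delta(t-t')+\frac{\alpha}{2\tau_c}e^{-|t-t'|/\tau_c}\Big],
\qquad \sigma_w,\tau_c>0,\quad\alpha>-1.
\label{corr}
\end{equation}
Its power spectrum is $\sigma_w^2[1+\alpha/(1+\omega^2\tau_c^2)]$. Let $N(t)$ count the spikes up to time $t$, and put $\nu_{out}=\lim\E N(t)/t$. For $\tau_{ref}=0$ we show below that the limit exists. For $\tau_{ref}>0$, our lower bounds hold for the lower limit and our upper bounds for the upper limit.

Define $\hat\Theta=(\Theta-\mu\tau)/(\sigma_w\sqrt\tau)$ and $d=\Delta/(\sigma_w\sqrt\tau)$. The drive is subthreshold when $\hat\Theta>0$. The rate at $\alpha=0$ is given by \cite{Ric77}
\begin{equation}
\nu_0^{-1}=\tau_{ref}+\tau\,T(\hat\Theta),\qquad
T(y)=\int_{y-d}^{y}\mathcal R(x)\,dx,\qquad
\mathcal R(x)=2\int_0^\infty e^{-u^2+2xu}du .
\label{siegert}
\end{equation}
The function $\mathcal R$ is increasing, and $1/(1+x)\le\mathcal R(-x)\le1/x$ for $x>0$ (\cite{AS}, formula 7.1.13). Writing $y_\pm=\max(\pm y,0)$, we get
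\begin{equation}
T(y)\ge\log\Big(1+\frac{d}{1+y_-}\Big),\qquad
T(y)=\log d+O(1)\quad(d\to\infty,\ y\text{ fixed}).
\label{Tbound}
\end{equation}
The worst effect of positive correlations on a given neuron is measured by
\begin{equation}
\kappa(\hat\Theta)=\inf_{\sigma_w,\alpha,\tau_c>0}\ \nu_{out}/\nu_0 ,
\end{equation}
where $\mu$ is adjusted with $\sigma_w$ to keep $\hat\Theta$ fixed.

In the proofs we set $\tau=1$ and write $\sigma=\sigma_w$, $y=\hat\Theta$ and $q=1/\tau_c$. The current is generated by standard Brownian motions $W,\tilde W$ and a stationary process $z$ of unit variance:
\begin{equation}
I\,dt=(\mu+\varepsilon z)\,dt+\sigma\,dW,\qquad dz=-qz\,dt+\sqrt{2q}\,d\tilde W .
\end{equation}
Two choices give eq.~(\ref{corr}). In the {\it two-noise form}, available for $\alpha\ge0$, $W$ and $\tilde W$ are independent and $\varepsilon=\sigma\sqrt{\alpha q/2}$. In the {\it one-noise form} of \cite{Mor02}, $\tilde W=W$ and $\varepsilon=\sigma\beta\sqrt{q/2}$, with $\beta=\sqrt{1+\alpha}-1$.

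\vspace{0.4cm}
\noindent
{\bf The bounds without refractoriness.}
Throughout this section $\tau_{ref}=0$. Each spike then subtracts $\Delta$ from the potential, so
\begin{equation}
V=F-\Delta A,\qquad F(t)=V(0)e^{-t}+\int_0^te^{-(t-s)}I(s)\,ds,\qquad A(t)=\sum_{t_k\le t}e^{-(t-t_k)} ,
\end{equation}
where $t_k$ are the spike times. We call $F$ the free potential.

\vspace{0.2cm}
{\it A universal lower bound.} Our first result needs neither Gaussian statistics nor stationarity.

\vspace{0.2cm}
\noindent
{\bf Theorem 1.} {\it Let $\tau_{ref}=0$ and let $F$ be any continuous random free potential. Add an independent current whose contribution $U$ to the free potential is continuous, with $U(t)$ symmetric and integrable for each $t$. The new spike count $N^*$ satisfies
\begin{equation}
\E N^*(t)\ge\max\big\{\tfrac12\,\E N(t),\ \E N(t)-1-t/\tau\big\}.
\label{half}
\end{equation}
In particular, take two inputs of the form (\ref{corr}) with the same mean. If the spectrum of the starred one is at least as large at every frequency, then $\nu^*_{out}\ge\max\{\nu_{out}/2,\ \nu_{out}-1/\tau\}$.}

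\vspace{0.2cm}
\noindent
{\it Proof.} For any two continuous free potentials $F,F^*$ starting at or below $\Theta$, we claim that
\begin{equation}
N^*(t)\ge\#\{k:\ t_k\le t,\ F^*(t_k)\ge F(t_k)\}.
\label{count}
\end{equation}
Let $s_1<s_2<\dots$ be the spike times $t_k$ at which $F^*\ge F$. We show by induction that $t_j^*\le s_j$. If $t_i^*\le s_i$ for all $i<j$, then
\[
F^*(s_j)-\Delta\sum_{i<j}e^{-(s_j-t_i^*)}
\ge F(s_j)-\Delta\sum_{i<j}e^{-(s_j-s_i)}
\ge F(s_j)-\Delta\sum_{t_k<s_j}e^{-(s_j-t_k)}=\Theta .
\]
The left side is the potential that the starred neuron would have at $s_j$ without a $j$-th spike. Hence that spike occurs by time $s_j$, which proves (\ref{count}). Now take $F^*=F+U$ and condition on $F$. Each event $U(t_k)\ge0$ has probability at least $1/2$, and the first bound follows.

For the second bound we use the Skorokhod reflection term
\[
M(t)=\sup_{0\le s\le t}e^{-(t-s)}\,(F(s)-\Theta)_+ .
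\]
For $s\le t$ we have $\Delta A(t)\ge e^{-(t-s)}\Delta A(s)\ge e^{-(t-s)}(F(s)-\Theta)_+$. If $s$ is the last spike time, then $\Delta A(t)=e^{-(t-s)}(F(s)-H)$, and before the first spike $A=0$. Together with $dA=-A\,dt+dN$, this gives
\begin{equation}
M\le\Delta A\le M+\Delta,\qquad N(t)=A(t)+\int_0^tA(s)\,ds .
\label{sandwich}
\end{equation}
Jensen's inequality yields $\E M^*\ge\E M$. Thus $\E A^*\ge\E A-1$ at all times, which proves (\ref{half}).

Finally, a nonnegative difference of two of our spectra is the bounded spectrum of a centered Gaussian current. Adding this current independently to the first input produces the law of the second. $\square$

\vspace{0.2cm}
We record three consequences. First, by (\ref{count}), raising the free potential cannot lower the count. Second, a neuron started at $\Theta$ fires at once and continues from $H$. For stationary input this makes $1+\E N(t)$ subadditive, so $\nu_{out}$ exists. Third, for the input (\ref{corr}), $F$ is a continuous stationary Gaussian process plus a decaying transient. Splitting the supremum in $M$ into unit intervals shows that $\E M(t)$ is bounded in $t$, with a bound linear in $|\mu|$. By (\ref{sandwich}), $\E|V(t)|$ is bounded as well.

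\vspace{0.2cm}
{\it The extremal input ($\tau_c\gg\tau$).} At weak white noise the transfer function is nearly a step, followed by a logarithmically slow rise. A slow fluctuation can then silence the neuron half of the time and gain almost nothing during the other half.

\vspace{0.2cm}
\noindent
{\bf Theorem 2.} {\it If $\tau_{ref}=0$, then $\kappa(\hat\Theta)=1/2$ for every real $\hat\Theta$.}

\vspace{0.2cm}
\noindent
{\it Proof.} Theorem 1 gives $\kappa\ge1/2$. For the converse we use the two-noise form. Let $n_\ell(m)$ be the expected count in $[0,\ell]$ of a neuron started at $\Theta$, with mean current $m$ and $\alpha=0$. It is nondecreasing in $m$. By (\ref{sandwich}), $n_\ell(m)\le K\ell(1+|m|)$ for $\ell\ge1$, with $K$ independent of $\ell$ and $m$. Applying (\ref{count}) on successive intervals of length $\ell$ gives
\[
\nu_{out}\le\ell^{-1}\,\E\,n_\ell\big(\mu+\varepsilon\max_{[0,\ell]}z\big).
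\]
Let $\tau_c\to\infty$ at fixed $\varepsilon$, realizing all the processes $z$ by rescaling time in a single one. The maximum decreases to a standard normal variable $Z$. Since $n_\ell$ has at most countably many discontinuities, dominated convergence applies. Letting $\ell\to\infty$ afterwards, we obtain
\begin{equation}
\limsup_{\tau_c\to\infty}\nu_{out}\le\E\,\nu_0(\mu+\varepsilon Z).
\end{equation}
The right side is the quasi-static rate of \cite{Mor08,Iba25}.

Choose $\varepsilon=\sigma\log d$ with $d>1$. Then $\kappa\le\E[T(y)/T(y-Z\log d)]$. We let $\sigma\to0$ at fixed $y$, so that $d\to\infty$ and $T(y)\sim\log d$. For $Z<0$ the ratio is at most $1$. It tends to $0$, because its denominator exceeds $\mathcal R(y+|Z|\log d-1)$, which grows faster than $\log d$. For $Z>0$, eq.~(\ref{Tbound}) gives
\[
T(y-Z\log d)\ge\log\Big(1+\frac{D}{1+Z}\Big)\ge\frac{\log(1+D)}{1+Z},\qquad D=\frac{d}{1+|y|+\log d}.
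\]
By the first inequality the upper limit of the ratio is at most $1$. By the second the ratio is at most $2(1+Z)$ for large $d$. The reverse Fatou lemma gives $\kappa\le\Prob(Z>0)=1/2$. $\square$

\vspace{0.2cm}
{\it The critical noise level ($|\alpha|\ll1$).} The example uses weak white noise. We now find how much white noise restores the rules of \cite{Mor02} at first order in $\alpha$.

\vspace{0.2cm}
\noindent
{\bf Theorem 3.} {\it Let $\tau_{ref}=0$. With the other parameters fixed, $\nu_{out}=\nu_0+\alpha S+O(\alpha^2)$ as $\alpha\to0$, with $S$ given by eq.~(\ref{S}) below. If
\begin{equation}
\sigma_w^2\tau\ge\Delta^2/6 ,
\label{critical}
\end{equation}
then $S$ is positive and strictly decreasing in $\tau_c$, for every $\mu$. If (\ref{critical}) fails, then for each $\tau_c$ one has $S<0$ for all sufficiently large $\mu$.}

\vspace{0.2cm}
\noindent
{\it Proof.} We first compute $S$. Let $L=\frac{\sigma^2}{2}\partial_v^2+(\mu-v)\partial_v$. Its standard eigenfunctions
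\[
G_p(v)=\int_0^\infty u^{p-1}e^{u(v-\mu)-\sigma^2u^2/4}\,du,\qquad p>0,
\]
are bounded on $v\le\Theta$ and satisfy $G_p'=G_{p+1}$. Let $G_0$ be a primitive of $G_1$. Integration by parts gives $LG_p=pG_p$ for $p>0$, and $LG_0=1$. With $\tilde\mu=\mu-(\Theta+H)/2$, define for $p>-1$
\[
w(u)=\frac{2\sinh(u\Delta/2)}{u}\,e^{-\tilde\mu u-\sigma^2u^2/4},\qquad
m_p=\int_0^\infty u^pw\,du,\qquad
a(p)=\frac{m_{p+1}}{m_p},\qquad b(p)=\frac{a(p)}{p+1}.
\]
Then $G_p(\Theta)-G_p(H)=m_p$ for $p\ge0$, and $m_0=1/\nu_0$ by (\ref{siegert}).

In the one-noise form, the generator of $(V,z)$ between spikes is
\[
\mathcal A=L+\varepsilon z\,\partial_v+q(\partial_z^2-z\partial_z)+\gamma\,\partial_v\partial_z,\qquad\gamma=\sigma\sqrt{2q}.
\]
We introduce
\[
\phi=\frac{1}{q-1}\Big(G_1-\frac{m_1}{m_q}G_q\Big),\qquad
\psi=\frac{1}{q-1}\Big(\frac{G_2}{2}-\frac{m_1}{m_q}\frac{G_{q+1}}{q+1}\Big),
\]
where difference quotients at $q=1$ are read as limits. These functions and their derivatives are bounded on $v\le\Theta$. They satisfy $(L-q)\phi=-G_1$, $\phi(\Theta)=\phi(H)$ and $L\psi=\phi'$. The function $f=G_0+\varepsilon z\phi-\varepsilon\gamma\psi$ therefore obeys
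\[
\mathcal Af=1+\varepsilon^2(z^2\phi'-\gamma z\psi'),\qquad
f(\Theta,z)-f(H,z)=J\equiv m_0-\varepsilon\gamma\,m_1\frac{b(1)-b(q)}{q-1}.
\]
Every spike lowers $f$ by the same amount $J$. The gradient of $f$ is $O(1+|z|)$, and $\E|f(V(t),z(t))|$ is bounded because $\E|V(t)|$ is. We may thus take expectations in It\^o's formula, divide by $t$ and let $t\to\infty$. The result is $\nu_{out}J=1+O(\varepsilon^2)$. Since $\varepsilon\gamma=\sigma^2q\alpha/2+O(\alpha^2)$, the expansion holds with
\begin{equation}
S=\frac{\sigma^2}{2}\,\nu_0^2\,m_1\;q\,\frac{b(1)-b(q)}{q-1}.
\label{S}
\end{equation}

Assume now (\ref{critical}). With $x=u\Delta/2$, put
\[
P(u)=-uw'/w=\tilde\mu u+\sigma^2u^2/2+1-x\coth x .
\]
Because $x\coth x-1<x^2/3<\frac13\sinh^2x$,
\[
P''(u)=\sigma^2-\frac{\Delta^2}{2}\,\frac{x\coth x-1}{\sinh^2x}>\sigma^2-\frac{\Delta^2}{6}\ge0 .
\]
We deduce that $a$ is strictly concave on $(-1,\infty)$, by the classical method of counting sign changes \cite{Kar68}. Fix $-1<p_1<p_2$, and let $c_0+c_1(p+1)$ be the chord of $a$ between these points. Its slope $c_1$ is positive, since $a'(p)$ is the covariance of $u$ and $\log u$ under the density $u^pw/m_p$. Hence $Q(u)=u-c_0-c_1P(u)$ is strictly concave. Integration by parts gives $\int u^pPw\,du=(p+1)m_p$, so
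\begin{equation}
\int_0^\infty u^pQw\,du=m_p\,[a(p)-c_0-c_1(p+1)].
\label{chord}
\end{equation}
This vanishes at $p_1$ and $p_2$, so $Q$ changes sign. If it did so only at one point $u_0$, the integral of $(u^{p_2}-u_0^{p_2-p_1}u^{p_1})Qw$ could not vanish. Thus $Q$ is positive on an interval $(u_1,u_2)$ with $0<u_1<u_2<\infty$, and negative outside its closure.

For $p_1<p<p_2$, the power $u^{p-p_1}$ is a strictly concave function of $u^{p_2-p_1}$. Subtract its chord through the points corresponding to $u_1$ and $u_2$, and multiply by $u^{p_1}$. This yields a combination $u^p-c_2u^{p_1}-c_3u^{p_2}$ with the same sign as $Q$. Integrating it against $Qw$ shows that (\ref{chord}) is positive. So $a$ lies strictly above its chords.

As $a$ is positive and strictly concave, each of its tangents is positive at $-1$. This says that $(p+1)^2b'=(p+1)a'-a<0$. Consequently
\[
(p\,b)''=\frac{p\,a''+2b'}{p+1}<0\quad(p\ge0),\qquad\text{while}\qquad
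q\,\frac{b(1)-b(q)}{q-1}=b(1)-\frac{q\,b(q)-b(1)}{q-1}.
\]
The last fraction is a chord slope of the strictly concave function $p\,b(p)$. It decreases strictly with $q$, from the value $b(1)$ at $q=0$. Hence $S$ is positive and strictly increasing in $q=1/\tau_c$.

If (\ref{critical}) fails, then $\lambda=\Delta^2/24-\sigma^2/4>0$. We have $w=\Delta e^{-\tilde\mu u}[1+\lambda u^2+O(u^4)]$ uniformly in $u>0$. As $\tilde\mu\to\infty$, therefore,
\[
m_p=\frac{\Delta\,\Gamma(p+1)}{\tilde\mu^{p+1}}\Big[1+\frac{\lambda(p+1)(p+2)}{\tilde\mu^2}+O(\tilde\mu^{-4})\Big],\qquad
b(p)=\frac1{\tilde\mu}+\frac{2\lambda(p+2)}{\tilde\mu^3}+O(\tilde\mu^{-5}).
\]
The errors are uniform for complex $p$ near $1$, so the expansion may also be differentiated there. For each $q>0$ we find $S\sim-\sigma^2q\lambda/(\Delta\tilde\mu^3)<0$. $\square$

\vspace{0.4cm}
\noindent
{\bf The bounds with refractoriness.}
A refractory neuron discards the input that follows each spike. With positive correlations this input tends to be excitatory, and the counting inequality (\ref{count}) no longer applies.

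\vspace{0.2cm}
\noindent
{\bf Theorem 4.} {\it For the input (\ref{corr}) with $\alpha\ge0$, and for any $\tau_{ref}$,
\begin{equation}
\nu_{out}\ge c(\hat\Theta)\min\big\{\nu_0,\sqrt{\nu_0/\tau}\big\},\qquad c(\hat\Theta)=0.4\,e^{-(2+\hat\Theta_+)^2}.
\label{lower}
\end{equation}
If $0<\tau_{ref}<\tau$ and $\tau_c=\tau_{ref}$, then for any fixed $\mu$ and $\sigma_w$,
\begin{equation}
\limsup_{\alpha\to\infty}\nu_{out}\le3.5/\sqrt{\tau\,\tau_{ref}}.
\label{upper}
\end{equation}
Consequently, for $0<\tau_{ref}<\tau$ and every real $\hat\Theta$,}
\begin{equation}
c(\hat\Theta)\sqrt{\tau_{ref}/\tau}\le\kappa(\hat\Theta)\le3.5\sqrt{\tau_{ref}/\tau}.
\label{kappa}
\end{equation}

The left side of (\ref{kappa}) follows from (\ref{lower}) and $\nu_0\le1/\tau_{ref}$. The right side follows from (\ref{upper}), since $\nu_0\to1/\tau_{ref}$ when $\sigma_w\to\infty$ at fixed $\hat\Theta$. We prove the two estimates in turn.

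\vspace{0.2cm}
{\it Lower bound (all $\alpha\ge0$ and $\tau_c$).} Put $t_0=1/\nu_0$ and $g(s)=1-e^{-2s}$. Fix $t\ge t_0+\tau_{ref}$, and integrate the input backwards from $t$:
\[
X(s)=\int_0^se^{-r}[I(t-r)-\mu]\,dr .
\]
Suppose there is no spike in $(t-t_0-\tau_{ref},t]$. Then the neuron has been integrating from $H$ for some time $s\ge t_0$, and $V(t)<\Theta$ reads
\[
X(s)<\sigma[y(1-e^{-s})+d\,e^{-s}].
\]
Since $s\ge T(y)$, eq.~(\ref{Tbound}) gives $d\,e^{-s}\le(1+y_-)(1-e^{-s})$. The right side above is then at most $\sigma(1+y_+)g(s)$. The window has length at most $2t_0$, so summing over disjoint windows gives
\begin{equation}
\nu_{out}\ge\tfrac12\nu_0\,\Pi,\qquad
\Pi=\Prob\big[X(s)\ge\sigma(1+y_+)g(s)\text{ for all }s\ge t_0\big].
\label{window}
\end{equation}

We compare $X$ with a standard Brownian motion $B$. Let $C_1(r)\ge0$ be the exponential term of (\ref{corr}) at lag $r$. Direct integration gives $\E X(s)^2=\Sigma(s)^2g(s)$, where
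\[
\Sigma(s)^2=\frac{\sigma^2}{2}+\int_0^sC_1(r)\,e^{-r}\,\frac{g(s-r)}{g(s)}\,dr .
\]
Since $g$ is log-concave, $g(s-r)/g(s)$ increases with $s$. Thus $\Sigma$ is nondecreasing, and $\Sigma\ge\sigma/\sqrt2$. For $s<s'$, stationarity gives $X(s')-X(s)$ the law of $e^{-s}X(s'-s)$. Using $g(s')-e^{-2s}g(s'-s)=g(s)$, we find
\begin{align*}
2\,\E X(s)X(s')&=\Sigma(s)^2g(s)+\Sigma(s')^2g(s')-\Sigma(s'-s)^2e^{-2s}g(s'-s)\\
&\ge g(s)\,[\Sigma(s)^2+\Sigma(s')^2]\ \ge\ 2g(s)\Sigma(s)\Sigma(s').
\end{align*}
So $X(s)/\Sigma(s)$ has the variances of $B(g(s))$, and covariances at least as large. For two centered continuous Gaussian processes related in this way, Slepian's inequality \cite{Sle62} says that the first is at least as likely to stay above any given curve. Hence
\[
\Pi\ge\Prob\big[B(x)\ge\theta x\text{ on }[x_0,1]\big],\qquad x_0=g(t_0),\quad\theta=\sqrt2\,(1+y_+).
\]
Let $\mathcal E$ be the event that $B\ge0$ on $[x_0,1]$. The arcsine law gives $\Prob(\mathcal E)=\pi^{-1}\arcsin\sqrt{x_0}\ge\sqrt{x_0}/\pi$. Optional stopping gives $\E[B(1);\mathcal E]=\E B(x_0)_+=\sqrt{x_0/(2\pi)}$, so $\E[B(1)\,|\,\mathcal E]\le\sqrt{\pi/2}$. By the Cameron--Martin formula and Jensen's inequality,
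\[
\Pi\ge\E\big[e^{-\theta B(1)-\theta^2/2};\mathcal E\big]
\ge\frac{\sqrt{x_0}}{\pi}\,e^{-\theta\sqrt{\pi/2}-\theta^2/2}
\ge\frac{\sqrt{x_0}}{\pi}\,e^{1-(2+y_+)^2}.
\]
Finally $x_0\ge(1-e^{-2})\min(1,t_0)$ and $e\sqrt{1-e^{-2}}/(2\pi)>0.4$. Substitution in (\ref{window}) proves (\ref{lower}).

\vspace{0.2cm}
{\it The extremal input ($\tau_c=\tau_{ref}$, $\alpha\to\infty$).} We use the two-noise form, with $q=1/\tau_{ref}>1$ and $\varepsilon\to\infty$. Let $t_k'=t_k+\tau_{ref}$ be the release times, and put $Z_k=z(t_k)$ and $Z_k'=z(t_k')$. By the strong Markov property,
\begin{equation}
Z_k'=\rho Z_k+\sqrt{1-\rho^2}\,\zeta_k,\qquad\rho=e^{-1},
\label{markov}
\end{equation}
where $\zeta_k$ is standard normal and independent of the history up to $t_k$.

Write $\langle Z\rangle=\lim t^{-1}\E\sum_{t_k\le t}Z_k$, and likewise for other quantities attached to spikes. An overbar denotes $\lim t^{-1}\E\int_0^t$, with the integral restricted to nonrefractory times. Limits are taken along a sequence on which $\E N(t)/t$ tends to its upper limit $\nu$ and the other averages converge. Each half-open interval of length $\tau_{ref}$ contains at most one spike and one release. The bracketed averages are therefore bounded uniformly in $\varepsilon$, and an unfinished last cycle does not affect them. We bound $\langle Z\rangle$ from above and from below.

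For the upper estimate, set $Y=z+(q-1)(V-\mu)/\varepsilon$. Outside the refractory periods,
\[
dY=-Y\,dt+\sqrt{2q}\,d\tilde W+\frac{(q-1)\sigma}{\varepsilon}\,dW .
\]
At spikes and releases $V$ equals $\Theta$ or $H$, so $Y=z+O(1/\varepsilon)$ there. The nonrefractory fraction of time is $1-\nu/q$. It\^o's formula for $Y^2\ge0$ gives
\[
2\,\overline{Y^2}\le2q(1-\nu/q)+\langle Z'^2-Z^2\rangle+o(1)\le2q+o(1),
\]
because $\langle Z'^2-Z^2\rangle\le\nu$ by (\ref{markov}). The same calculation shows that $\E Y(t)^2=O(t)$, and so $\E|Y(t)|=o(t)$. It\^o's formula for $Y$ now gives $\overline Y=\langle Z'-Z\rangle+o(1)$. By (\ref{markov}) and the Cauchy--Schwarz inequality,
\begin{equation}
(1-\rho)\langle Z\rangle\le\sqrt q+o(1).
\label{budget}
\end{equation}

For the lower estimate we show that, up to small errors, spikes need $z\ge0$ and a release with $z>0$ produces a spike at once. Let $K=\max(|\mu-H|,|\mu-\Theta|)$ and fix $0<h<\Delta/(4K)$. Call $t$ {\it regular} if the oscillation of $\sigma W$ on $[t-h,t+h]$ is at most $\Delta/4$. Define the stationary error process
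\[
\chi(t)=\mathop{\rm osc}_{[t-h,t+h]}z+\frac{2\Delta}{\varepsilon h}+|z(t)|\,{\bf 1}\{t\text{ is not regular}\}.
\]

(i) At a spike time $t$ we have $z(t)\ge-\chi(t)$. This is immediate unless $t$ is regular. In that case let $s$ be the later of $t-h$ and the last time before $t$ at which $V=H$. On $(s,t)$ the neuron is integrating and $H\le V\le\Theta$. Hence $\varepsilon\int_s^tz\ge\Theta-V(s)-\Delta/2$. If $V(s)=H$ the right side is positive. Otherwise $t-s=h$, and the right side is at least $-\Delta/2$. In both cases $z\ge-\Delta/(2\varepsilon h)$ somewhere in $[s,t]$, which proves the claim.

(ii) If $Z_k'>\chi(t_k')$, then $t_k'$ is regular and $z>2\Delta/(\varepsilon h)$ on $[t_k',t_k'+h]$. Without a spike in this interval, $V$ would reach at least $H-\Delta/2+2\Delta>\Theta$. So $t_{k+1}\le t_k'+h$, and $Z_{k+1}\ge Z_k'-\chi(t_k')$.

Together, (i) and (ii) give in every case
\[
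Z_{k+1}\ge(Z_k')_+-\chi(t_k')-\chi(t_{k+1}).
\]
We bound $(Z_k')_+$ below by $Z_k'{\bf 1}\{\zeta_k>0\}$ and average, using (\ref{markov}):
\[
\langle Z\rangle\ge\frac\rho2\langle Z\rangle+\nu\sqrt{\frac{1-\rho^2}{2\pi}}-2q\,\E\sup_{[0,\tau_{ref}]}\chi .
\]
By dominated convergence, the last term vanishes when $\varepsilon\to\infty$ and then $h\to0$. Combining this with (\ref{budget}),
\[
\limsup_{\varepsilon\to\infty}\nu\le\sqrt{\frac{2\pi}{1-\rho^2}}\;\frac{1-\rho/2}{1-\rho}\,\sqrt q<3.5\sqrt q .
\]
This proves (\ref{upper}) and completes the proof of Theorem 4. $\square$

\vspace{0.4cm}
\noindent
{\bf Consequences and comparison with earlier results.}
The spectrum of (\ref{corr}) increases with $\alpha$ and, for $\alpha>0$, decreases with $\tau_c$. Theorem 1 therefore proves both monotonicity rules of \cite{Mor02} up to a factor of two when $\tau_{ref}=0$. It also confines the rate at the intermediate values of $\tau_c$ treated there by interpolation. If $\nu_{eff}$ is the white noise rate at variance $(1+\alpha)\sigma_w^2$, then for all $\alpha\ge0$ and $\tau_c$,
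\begin{equation}
\max\{\nu_0/2,\ \nu_0-1/\tau\}\le\nu_{out}\le\min\{2\nu_{eff},\ \nu_{eff}+1/\tau\}\qquad(\tau_{ref}=0).
\end{equation}
For $\alpha<0$ the roles of $\nu_0$ and $\nu_{eff}$ are exchanged.

The closest precedents we know for the counting inequality (\ref{count}) are pathwise orderings of first passage times \cite{Sac11} and the theorem of Moser and Lunglmayr \cite{Mos24} that a nonleaky encoder with signed spikes is maximally sparse. Eq.~(\ref{count}) allows a leak, and it compares two inputs that are ordered only at some of the spike times.

The example of Theorem 2 lets $\tau_c$ grow at fixed $\alpha/\tau_c$. This is the path on which a rise to saturation was reported in \cite{Mor02}. On it the rate can instead fall arbitrarily close to $\nu_0/2$. Thus the decrease seen in \cite{Mor08} need not be small, nor confined to suprathreshold drive. Our construction does need very weak white noise, since its convergence is only logarithmic in $d$.

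As $q\to0$, eq.~(\ref{S}) gives $S\sim(\sigma^2q/4)\,\partial_\mu^2\nu_0$. This is the large $\tau_c$ correction of \cite{Mor02} at $\tau_{ref}=0$, and agrees with the curvature argument of \cite{Iba25}. Expansions of this order at arbitrary time scales are known for related problems \cite{Vor17,Wal21}. What Theorem 3 adds is one sharp condition, the same for every $\tau_c$, that fixes the sign at all drives. The simulations in Figs.~2 and 3 of \cite{Mor02} have $\sigma_w^2\tau/\Delta^2=0.30$ and $0.19$, and satisfy it. Those in Fig.~1 have $0.021$, so that neuron is slowed by weak positive correlations once its mean drive is large enough.

Theorem 4 shows that the limit $\tau_{ref}\to0$ is singular: $\kappa$ tends to zero, although it equals $1/2$ at $\tau_{ref}=0$. The square root is what one would guess by extrapolating the boundary layer corrections of \cite{Bru98,Mor02}, which were derived formally for $\tau_c\ll\tau_{ref}$. Eq.~(\ref{kappa}) shows that this scale is reached and that, at fixed $\hat\Theta$, no choice of $\alpha>0$ and $\tau_c$ does worse by more than a constant factor. The proof of (\ref{lower}) used only $C_1\ge0$, so it also covers other nonnegative continuous correlation functions.

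Two questions are left open. We have not proved that condition (\ref{critical}) gives $\nu_{out}\ge\nu_0$ for every $\alpha>0$ at $\tau_{ref}=0$; Theorem 3 settles the first order only. We also do not know whether the constant in (\ref{lower}) can be chosen independently of $\hat\Theta$.

\end{document}
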